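# Exact rates of convergence for projection pursuit discriminant analysis

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Projection pursuit discriminant analysis classifies $M$-dimensional observations through one estimated linear projection. For $N$ observations whose marginal densities have Besov smoothness $s$, we show that the minimax excess probability of misclassification has exact order $N^{-s/(2s+1)}+\{M\log(eN/M)/N\}^{1/2}$, for all $2\le M\le N$ and any number of groups. The wavelet- and kernel-based rules both attain this order. In fixed dimension they are strongly consistent for arbitrary densities under the univariate bandwidth conditions. We also show that choosing the direction can be strictly easier than classifying along it. A bias-corrected index selects a direction at the optimal rate $(N\log N)^{-s/(2s+1)}$ when $M\le N^\alpha$ with $\alpha<1/(2s+1)$. A gain in order is possible if and only if $M\log N=o(N^{1/(2s+1)})$.

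*Some key words*: Bayes risk; Bias correction; Growing dimension; Kernel; Minimax; Projection index; Universal consistency; Wavelet.

## 1. INTRODUCTION

A univariate density of smoothness $s$ with moderate tails can be estimated in $L_1$ at the rate $N^{-s/(2s+1)}$, and every univariate density can be estimated consistently. Projection pursuit discriminant analysis (Posse, 1992) aims to bring these properties to multivariate classification. It estimates the group densities on every line and retains the line with the smallest estimated error. This paper determines what the search over lines costs.

Our starting point is Renaud (2002). His Theorem 2 bounds the expected error of the estimated projection index by $O(N^{-s/(2s+1)})$. The supremum over directions stands outside the expectation, so the bound does not cover a direction selected from the data. His Theorem 3 is uniform in the direction but gives no rate. It requires uniformly continuous, compactly supported densities and, for kernels, a bandwidth $h$ with $Nh^2/\log^{1+\eta}N\to\infty$ for some $\eta>0$.

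In § 3 we bring the supremum inside the expectation and find the exact dependence on the dimension, including a logarithm that no classifier can avoid. We also prove consistency with no assumption on the densities and with the weakest possible condition on the bandwidth. In § 4 we construct an index that converges faster than $N^{-s/(2s+1)}$, uniformly over directions, and we bound from below the error of any method of selecting a direction. The longer proofs are in the Appendix.

Several lines of work are related. Yang (1999) shows that nonparametric classification is typically as hard as function estimation. For single-index regression, Gaïffas & Lecué (2007) obtain the univariate rate in fixed dimension, and Alquier & Biau (2013) give high-dimensional upper bounds with logarithmic losses. Lepski & Serdyukova (2014) find a logarithmic price for the unknown direction under pointwise loss. Empirical marginals have been studied uniformly over directions in the Kolmogorov distance (Diaconis & Freedman, 1984; Bickel et al., 2018) and in Wasserstein distances (Bartl & Mendelson, 2022; Boedihardjo, 2024). These distances do not by themselves control the projection index.

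The rate $(N\log N)^{-s/(2s+1)}$ is known for estimating the $L_1$ norm of a single function in Gaussian white noise (Lepski et al., 1999; Han et al., 2020). Jiao et al. (2018) prove the analogous gain for the $L_1$ distance between two discrete distributions, and hence for the Bayes error. Section 4 builds on their ideas, but must treat a continuum of such functionals in growing dimension. To our knowledge, neither the exact rate of Theorem 1 nor the separation between selection and classification in Theorem 3 has been obtained before.

## 2. BACKGROUND

### 2·1. *Wavelet and kernel density estimators*

For a Borel function $K(x,y)$ and $0<h\le1$, write $K_h(x,y)=h^{-1}K(x/h,y/h)$ and $K_hf(x)=\int K_h(x,y)f(y)\,dy$. The following condition is assumed throughout.

*Condition* 1. We have $\int K(x,y)\,dy=1$ for almost all $x$, and $|K(x,y)|\le\Omega(|x-y|)$, where $\Omega$ is bounded, nonincreasing and integrable. There are a constant $\kappa\ge1$ and a nondecreasing function $V$ such that, for all $y$ and $z$,
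$$V(y+1)-V(y)\le\kappa,\qquad \int|K(x,y)-K(x,z)|\,dx\le|V(y)-V(z)|.$$

For a convolution kernel of bounded variation, take $V(y)=\kappa y$. The linear wavelet estimator at level $j_0$ has $h=2^{-j_0}$ and $K(x,y)=\sum_k\phi(x-k)\phi(y-k)$. If the scaling function $\phi$ has bounded variation, let $V(z)-V(y)$ be $\|\phi\|_1$ times the sum over $k$ of the variation of $\phi$ on $[y-k,z-k]$. A majorant for $\phi$ yields one for $K$ (Härdle et al., 1998, Lemma 8.6). Bounded variation and a majorant are also used in Theorem 3 of Renaud (2002) and its proof.

Let $s>0$, $1\le q\le\infty$ and $r=\lfloor s\rfloor+1$. Let $\omega(f,t)$ be the supremum of the $L_1$ norms of the $r$th differences of $f$ with step at most $t$. The norm of the Besov space $B^s_{1q}$ is
$$\|f\|_{s,q}=\|f\|_1+\|t^{-s}\omega(f,t)\|_{L_q((0,\infty),\,dt/t)}.$$
For rates of convergence we need the usual bias bound.

*Condition* 2. There is a constant $C$ such that $\|K_hf-f\|_1\le Ch^s\|f\|_{s,q}$.

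This holds when $K$ reproduces polynomials of degree below $r$ and $t^r\Omega(t)$ is integrable (Härdle et al., 1998, Ch. 8, 9). Rounding any bandwidth below to a power of two affects only the constants.

### 2·2. *The projection index*

Let $(X_i,Y_i)$, for $i=1,\dots,N$, be independent copies of $(X,Y)$. The label $Y$ equals $g\in\{1,\dots,G\}$ with probability $\pi_g\ge0$, and $X$ then has density $f_g$ on $\mathbb R^M$. For a unit vector $\theta$, let $f_g^\theta$ be the density of $\theta'X$ in group $g$. We estimate $p_g^\theta=\pi_gf_g^\theta$ by
$$\hat p_g^\theta(x)=N^{-1}\sum_{i=1}^N I(Y_i=g)K_h(x,\theta'X_i),$$
which is the sample proportion times the density estimate for the group.

For a Borel partition $\mathscr R=\{\mathscr R_1,\dots,\mathscr R_G\}$ of the line, put
$$\Pi(\mathscr R,\theta)=1-\sum_g\int_{\mathscr R_g}p_g^\theta,\qquad \Pi(\theta)=\min_{\mathscr R}\Pi(\mathscr R,\theta)=1-\int\max_gp_g^\theta,\qquad \Pi^*=\min_\theta\Pi(\theta).$$
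Thus $\Pi(\mathscr R,\theta)-\Pi^*$ is the loss of a complete rule, and $\Pi(\theta)-\Pi^*$ is the loss of a direction. Replacing $p$ by $\hat p$ defines $\hat\Pi(\mathscr R,\theta)$ and $\hat\Pi(\theta)$.

The index $\Pi(\theta)$ is continuous, because rotations act continuously on $L_1(\mathbb R^M)$. To avoid questions of attainment, let $\hat\theta$ be any measurable direction with $\hat\Pi(\hat\theta)\le\hat\Pi(\theta)+1/N$ for all $\theta$ in a fixed countable dense set. Let $\hat{\mathscr R}$ allocate $x$ to a group maximising $\hat p_g^{\hat\theta}(x)$. Define
$$\|p\|=\int\max_g|p_g(x)|\,dx,\qquad \Delta=\sup_\theta\|\hat p^\theta-p^\theta\|.$$
With $\sup^\#$ denoting the supremum over $\mathscr R$ and $\theta$, the definitions give
$$\sup{}^\#|\hat\Pi(\mathscr R,\theta)-\Pi(\mathscr R,\theta)|\le\Delta,\qquad \Pi(\hat{\mathscr R},\hat\theta)-\Pi^*\le2\Delta+1/N.\tag{2·1}$$

### 2·3. *The class of populations*

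Let $w$ be nonincreasing with $W=\int_0^\infty w^{1/2}<\infty$. Let $\mathscr P$ be the class of populations such that, for all $g$ and $\theta$,
$$\|f_g^\theta\|_{s,q}\le L,\qquad f_g^\theta(x)\le w(|x|).$$
These are the assumptions on the densities in Theorem 2 of Renaud (2002). Centring the envelope at zero loses nothing, since $f_g^{-\theta}(x)=f_g^\theta(-x)$.

The envelope has two consequences. First, $w(t)\le W^2/t^2$, so that
$$\tau(T):=\sup_\theta\mathrm{pr}(|\theta'X|>T)\le2W^2/T.\tag{2·2}$$
Secondly, splitting the expectation according to whether or not $|\theta'X|\ge|x|/2$ gives, for $l=1,2$,
$$E|K_h(x,\theta'X)|^l\le v_l(x):=h^{1-l}w(|x|/2)\int\Omega^l(|z|)\,dz+h^{-l}\Omega^l\{|x|/(2h)\}.\tag{2·3}$$
In particular $\int v_2^{1/2}\le Ch^{-1/2}$, and $\int v_1\le C$ if $w$ is bounded.

Let $\gamma$ be the standard normal density. For lower bounds we assume that
$$2\le M\le N,\qquad G\ge2,\qquad w\ge2\gamma,\qquad L>\|\gamma\|_{s,q}.\tag{2·4}$$
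Some condition of this kind is needed, since a bounded, compactly supported $w$ makes $\mathscr P$ empty for large $M$.

The positive constants $c$ and $C$ may depend on $K,s,q,L$ and $w$, but not on $N$, $M$ or $h$. They depend on $G$ only in Lemma 2 and Theorem 3.

## 3. CONVERGENCE OF THE ESTIMATED RULES

Our upper bounds rest on the following inequality for nonlinear statistics of a projected sample. Maurer & Pontil (2019) give uniform bounds for nonlinear statistics under conditions on both first and second differences. Here only first differences are needed.

**LEMMA 1.** *Let $H$ be a real Borel function of $n\ge M$ pairs in $\mathbb R\times\{1,\dots,G\}$. Suppose that replacing one pair $(u,g)$ by $(\tilde u,\tilde g)$ changes $H$ by at most $B/n$, and by at most $(B/n)|V(u/h)-V(\tilde u/h)|$ when $g=\tilde g$. Let $H_\theta$ be its value at $(\theta'X_i,Y_i)_{i\le n}$. Then, for any population and any $T\ge1$,*
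$$E\sup_\theta|H_\theta-EH_\theta|\le CB\left[\left\{\frac Mn\log\frac{eTn}{Mh}\right\}^{1/2}+\tau(T)\right],$$
*where $C$ depends only on $\kappa$.*

The proof is in the Appendix. The price of the search over directions turns out to be
$$\delta=\{M\log(eN/M)/N\}^{1/2}.$$

**THEOREM 1.** (i) *Suppose that Condition 2 holds and $1\le M\le N$, and take $h=\max\{N^{-1/(2s+1)},(M/N)^{1/(2s)}\}$. Then, for every population in $\mathscr P$, each of*
$$E\Delta,\qquad E\sup{}^\#|\hat\Pi(\mathscr R,\theta)-\Pi(\mathscr R,\theta)|,\qquad E\,\Pi(\hat{\mathscr R},\hat\theta)-\Pi^*$$
*is at most $C(N^{-s/(2s+1)}+\delta)$.*

(ii) *Assume (2·4). For every allocation rule built from the sample, projective or not, there is a population in $\mathscr P$ for which its expected probability of misclassification exceeds $\Pi^*$ by at least $c(N^{-s/(2s+1)}+\delta)$. The same lower bound holds for the maximal expected $\sup^\#$ error of every estimator of $\Pi(\mathscr R,\theta)$.*

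*Proof of* (i). Let $\check p^\theta$ be the estimator computed from an independent sample of size $N$, and put $H_\theta=\|\hat p^\theta-\check p^\theta\|$. By Jensen's inequality,
$$E\sup_\theta\|\hat p^\theta-E\hat p^\theta\|\le\sup_\theta EH_\theta+E\sup_\theta|H_\theta-EH_\theta|.$$
We bound the maximum over groups by the Euclidean norm. Since $\sum_gI(Y=g)=1$, inequality (2·3) gives
$$EH_\theta\le\int\Big\{2\sum_g\mathrm{var}\,\hat p_g^\theta(x)\Big\}^{1/2}dx\le\int(2v_2/N)^{1/2}\le C(Nh)^{-1/2}.$$
By Condition 1, Lemma 1 applies with $n=2N$ and with $B$ depending only on $K$. Taking $T=N/M$ and using (2·2), we obtain, for every $h\le1$,
$$E\sup_\theta\|\hat p^\theta-E\hat p^\theta\|\le C\left[(Nh)^{-1/2}+\left\{\frac MN\log\frac{eN}{Mh}\right\}^{1/2}\right].\tag{3·1}$$
This step uses the envelope but no smoothness.

By Condition 2,
$$\|E\hat p^\theta-p^\theta\|\le\sum_g\pi_g\|K_hf_g^\theta-f_g^\theta\|_1\le Ch^s.$$
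For the stated bandwidth, $h^s\le N^{-s/(2s+1)}+\delta$ and $(Nh)^{-1/2}\le N^{-s/(2s+1)}$. Also $\log(1/h)\le(2s)^{-1}\log(N/M)$. This bounds $E\Delta$, and (2·1) gives the other two bounds. □

Part (ii) is proved in the Appendix. The theorem shows that the selected rule keeps the univariate rate precisely when $M\log N=O(N^{1/(2s+1)})$. It also shows that consistency uniformly over $\mathscr P$ is possible precisely when $M/N\to0$. The case $M>N$ follows from the case $M=N$, because observations can be discarded.

We now drop all assumptions on the densities.

**THEOREM 2.** *Let $M$ and $G$ be fixed and let $f_1,\dots,f_G$ be arbitrary densities. If $h\to0$ and $Nh\to\infty$, then for every $\varepsilon>0$ and all sufficiently large $N$,*
$$\mathrm{pr}(\Delta>\varepsilon)\le\exp(-cN\varepsilon^2),$$
*where $c$ depends only on $K$. Hence $\Delta\to0$ almost surely. In particular, taking $G=1$, we have $\sup_\theta\int|\hat f^\theta-f^\theta|\to0$ almost surely for every density $f$ on $\mathbb R^M$.*

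*Proof.* Taking a marginal is a contraction of $L_1$, and it turns a shift by $t\theta$ into a shift by $t$. Therefore
$$\sup_\theta\|K_hf_g^\theta-f_g^\theta\|_1\le\int\Omega(|z|)\sup_{|y|\le h|z|}\|f_g(\cdot+y)-f_g\|_1\,dz,$$
which tends to zero by dominated convergence.

For the stochastic term, let $f=\sum_g\pi_gf_g$ and fix $0<\eta<1$. Choose $A$ so that the set $\{x:|x|\le A,\ f(x)\le A\}$ has probability at least $1-\eta$. Replace each pair whose $X_i$ falls outside this set by an independent draw from the law of $(X,Y)$ conditional on the set.

The expected fraction of pairs replaced is at most $\eta$, so the left-hand side of (3·1) changes by at most $C\eta$, with $C$ depending only on $K$. The new observations are independent and have a common bounded, compactly supported density. Its marginals have a common bounded, compactly supported envelope, so (3·1) applies to them. The resulting bound tends to zero, since $Nh\to\infty$ and eventually $\log(1/h)\le\log N$. As $\eta$ is arbitrary, $E\Delta\to0$.

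Changing one observation changes $\Delta$ by at most $C/N$. The bounded differences inequality, recalled in the Appendix, gives the exponential bound. The Borel–Cantelli lemma completes the proof. □

Together with (2·1), this gives universal Bayes risk strong consistency relative to the best projective rule.

**COROLLARY 1.** *Under the assumptions of Theorem 2, almost surely $\sup^\#|\hat\Pi-\Pi|\to0$, and both $\Pi(\hat{\mathscr R},\hat\theta)$ and $\hat\Pi(\hat{\mathscr R},\hat\theta)$ tend to $\Pi^*$.*

The bandwidth conditions in Theorem 2 cannot be weakened. For nonnegative convolution kernels, they are necessary for $L_1$ convergence in probability at even one univariate density (Devroye, 1983). The supremum-norm conclusion of Renaud's Theorem 3 has no counterpart here, since the marginals may be unbounded.

## 4. SELECTION OF THE DIRECTION

### 4·1. *A faster rate*

Renaud (2002, § 4·2) suggests that selecting the direction and selecting the regions may call for different estimators. We show that the two problems can have different minimax rates. Put
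$$\Lambda=\frac{N^{1/(2s+1)}}{M\log N},\qquad \ell=\log(e+\Lambda).$$

**THEOREM 3.** *Let $2\le M\le N$.*

(i) *Suppose that Condition 2 holds and that $w(t)(2+t)^2\log(2+t)$ is bounded for $t\ge0$. There are an estimated index $\tilde\Pi(\theta)$ and a direction $\tilde\theta$ such that, for every population in $\mathscr P$, both*
$$E\sup_\theta|\tilde\Pi(\theta)-\Pi(\theta)|\qquad\text{and}\qquad E\,\Pi(\tilde\theta)-\Pi^*\tag{4·1}$$
*are at most $C\{(N\ell)^{-s/(2s+1)}+\delta\}$.*

(ii) *Assume (2·4). For every estimated index and every direction chosen from the sample, the supremum over $\mathscr P$ of each quantity in (4·1) is at least $c\{(N\log N)^{-s/(2s+1)}+\delta\}$.*

To compare the bounds, note that
$$c\min(1,\Lambda^{-1})\le\delta^2N^{2s/(2s+1)}\le C\Lambda^{-1}.\tag{4·2}$$
The upper bound is immediate. For $\Lambda\ge1$ the lower bound follows from $\log(eN/M)\ge c\log N$. It extends to $\Lambda<1$ because $\delta$ increases with $M$ on $(0,N]$. Theorems 1 and 3 and (4·2) give the following corollary.

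**COROLLARY 2.** *Assume the conditions of both parts of Theorem 3, and let $M$ depend on $N$.*

(a) *The minimax loss of a direction has exact order $(N\log N)^{-s/(2s+1)}$ if $M\le N^\alpha$ for a fixed $\alpha<1/(2s+1)$. It has exact order $\delta$ if $\Lambda$ is bounded.*

(b) *The ratio of the minimax loss of a direction to that of a complete rule tends to zero if and only if $M\log N=o(N^{1/(2s+1)})$.*

Part (a) covers $M\asymp N^\alpha$ for every $0\le\alpha\le1$. It leaves open the narrow range in which $\Lambda\to\infty$ more slowly than any power of $N$. There our two bounds differ by at most a factor of order $(\log N)^{s/(2s+1)}$. All rates concern global minimisers of the estimated index, with $s$ known. The estimator below also uses $w$.

### 4·2. *A bias-corrected index*

The maximum of noisy estimates is a biased estimate of the maximum. Following Lepski et al. (1999), we replace the nonsmooth function by an approximation with bounded frequencies and estimate that approximation almost without bias; see also Zhou & Li (2019). Those constructions rely on Gaussian noise. We use instead the fact that, for independent vectors $z_j$, the product $\prod_j(1+it'z_j)$ has expectation $\prod_j(1+it'Ez_j)$.

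Let $\Phi(y)=\max_gy_g$ on $\mathbb R^G$. Fix a real, even, infinitely differentiable function $\rho$, supported in the unit ball, with $\rho(0)=1$. For an entire function $P$ on $\mathbb C^G$, put
$$F_P(y)=(2\pi)^{-G}\int_{\mathbb R^G}e^{-it'y}\rho(t)P(t)\,dt.$$
For $z=(z_1,\dots,z_N)\in(\mathbb R^G)^N$, write $z_+=\sum_jz_j$ and $S=\sum_j|z_j|^2$, and define the real number
$$\Psi(z)=\int\Phi(y)F_P(y)\,dy,\qquad\text{where } P(t)=\prod_{j=1}^N(1+it'z_j).$$
For $a>0$, let $\chi(u)=\min\{1,\max(0,a+1-u)\}$ and
$$\Psi_a(z)=\Phi(z_+)+\chi(S^{1/2})\{\Psi(z)-\Phi(z_+)\}.$$
The factor $\chi$ switches the correction off where a projection piles up too many observations. This keeps the estimator stable in every direction.

**LEMMA 2.** *The function $\Psi_a$ is Lipschitz in each $z_j$ with constant $Ce^{4a^2}$. If the $z_j$ are independent and identically distributed with*
$$|z_1|\le1,\qquad NE|z_1|^2\le a^2/20,\qquad N|Ez_1|^2\le1,\tag{4·3}$$
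*then $|E\Psi_a(z)-\Phi(NEz_1)|\le C$. The constants depend only on $G$ and $\rho$.*

The proof is in the Appendix. For $\Lambda>1$, take
$$a^2=\ell/16,\qquad h=(N\ell)^{-1/(2s+1)},\qquad T_0=(Nh/\ell)^{1/2}.$$
With $e_g$ the $g$th unit vector of $\mathbb R^G$, put
$$\sigma(x)=\frac{\Omega(0)}{Nh}+\left\{\frac{20v_2(x)}{Na^2}\right\}^{1/2}+\frac{v_1(x)}{N^{1/2}},\qquad z_j^\theta(x)=\frac{K_h(x,\theta'X_j)}{N\sigma(x)}\,e_{Y_j}.$$
The corrected index is
$$\tilde\Pi(\theta)=1-\int_{-T_0}^{T_0}\sigma(x)\Psi_a\{z^\theta(x)\}\,dx.$$
For $\Lambda\le1$, let $\tilde\Pi$ be the index of Theorem 1. In both cases $\tilde\theta$ minimises $\tilde\Pi$ in the sense of § 2·2.

*Proof of Theorem* 3(i). Since $\Pi(\tilde\theta)-\Pi^*\le2\sup_\theta|\tilde\Pi-\Pi|+1/N$, it suffices to bound the first quantity in (4·1). For $\Lambda\le1$, Theorem 1 and (4·2) do so. Suppose that $\Lambda>1$. Then
$$1\le\ell\le C\log N,\qquad h^s=(N\ell)^{-s/(2s+1)}=(Nh\ell)^{-1/2}=\frac{T_0}{Nh}=\frac1{T_0\ell}.$$

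By (2·3), the three terms of $\sigma(x)$ ensure the three conditions in (4·3). Moreover $\sigma(x)\Phi\{NEz_1^\theta(x)\}=\max_gK_hp_g^\theta(x)$. Lemma 2 and Condition 2 therefore give
$$|E\tilde\Pi(\theta)-\Pi(\theta)|\le C\int_{-T_0}^{T_0}\sigma+Ch^s+\tau(T_0).$$
The integral is at most $C\{T_0/(Nh)+(Nh\ell)^{-1/2}+N^{-1/2}\}\le Ch^s$. Since $\log(2+T_0)\ge c\log N\ge c\ell$, the condition on $w$ gives $\tau(T_0)\le C/(T_0\ell)=Ch^s$. Thus the bias is at most $Ch^s$ in every direction.

By the Lipschitz bound in Lemma 2, replacing a projected pair $(u,g)$ by $(\tilde u,\tilde g)$ changes $\tilde\Pi$ by at most
$$Ce^{4a^2}N^{-1}\int|K_h(x,u)e_g-K_h(x,\tilde u)e_{\tilde g}|\,dx.$$
Lemma 1 therefore applies with $B=Ce^{4a^2}\le C\Lambda^{1/4}$. Taking $T=N$ gives
$$E\sup_\theta|\tilde\Pi(\theta)-E\tilde\Pi(\theta)|\le C\Lambda^{1/4}\left(\frac{M\log N}N\right)^{1/2}=C\Lambda^{-1/4}N^{-s/(2s+1)}\le C(N\ell)^{-s/(2s+1)}.\qquad\square$$

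## APPENDIX

### *Proof of Lemma 1*

We use three standard facts.

(a) Suppose a function $D$ of $n$ independent variables changes by at most $b$ when one variable is changed. Then $E\exp\{t(D-ED)\}\le\exp(t^2nb^2/8)$ for all real $t$ (McDiarmid, 1989).

(b) For a sample of size $n$ in $\mathbb R^M$, the expected supremum over half-spaces of the absolute difference between empirical and true probabilities is at most $C(M/n)^{1/2}$ (Devroye & Lugosi, 2001, Ch. 3, 4).

(c) Let $v$ be nondecreasing with values in an interval of length $b$. The functions $x\mapsto v(\theta'x)$ have pseudo-dimension at most $M$ (Anthony & Bartlett, 1999, Ch. 11). Hence, for any probability measure $Q$ and $0<\varepsilon\le b$, they have an $\varepsilon$-net in $L_1(Q)$ consisting of at most $(Cb/\varepsilon)^M$ members of the class (Haussler, 1995).

Take an independent second sample, and exchange the $i$th pairs of the two samples according to independent fair coins. Let $D_\theta$ be the difference between the values of $H_\theta$ on the two resulting samples. Jensen's inequality and exchangeability give
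$$E\sup_\theta|H_\theta-EH_\theta|\le E\sup_\theta|D_\theta|.$$
Condition on the $2n$ observations. Reversing all the coins changes the sign of $D_\theta$, so its conditional mean is zero. Reversing one coin changes it by at most $2B/n$. By (a), the maximum of $|D_\theta|$ over any $J$ directions not depending on the coins has conditional mean at most $B\{2\log(2J)/n\}^{1/2}$.

Let $Q$ be the empirical measure of the $2n$ points, and put $v(u)=V\{\max(-T,\min(u,T))/h\}$. The range of $v$ has length at most $3\kappa T/h$. Changing the arguments of $H$ one at a time shows that, for every outcome of the coins,
$$|D_\theta-D_\vartheta|\le2B\int|v(\theta'x)-v(\vartheta'x)|\,dQ(x)+4B\sup_{|\eta|=1}Q(|\eta'x|>T).$$
By (b), the last supremum has mean at most $\tau(T)+C(M/n)^{1/2}$. Apply (c) with $\varepsilon=(M/n)^{1/2}$. The net depends only on $Q$, and its size satisfies $\log(2J)\le CM\log\{eTn/(Mh)\}$. Adding the bound on the net to the approximation error proves the lemma. □

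### *Proof of Lemma 2*

Fourier inversion gives $\int F_P=P(0)$. Integrating by parts $G+2$ times and applying Cauchy's estimates to the derivatives of $P$, we obtain
$$\int(1+|y|)|F_P(y)|\,dy\le C\sup_{t\in\mathbb C^G,\,|t|\le2}|P(t)|.$$
For $b\in\mathbb R^G$, multiplying $P(t)$ by $e^{-it'b}$ replaces $F_P(y)$ by $F_P(y+b)$. Since $|\Phi(y+b)-\Phi(b)|\le|y|$, it follows that
$$\Big|\int\Phi F_P-P(0)\Phi(b)\Big|\le C\sup_{t\in\mathbb C^G,\,|t|\le2}|P(t)e^{-it'b}|.\tag{A·1}$$
For complex $\zeta$ we have $|1+\zeta|^2\le\exp(2\,\mathrm{Re}\,\zeta+|\zeta|^2)$, and hence $|(1+\zeta)e^{-\zeta}|\le\exp(|\zeta|^2/2)$. Taking $P(t)=\prod_j(1+it'z_j)$ and $b=z_+$ in (A·1) gives
$$|\Psi(z)-\Phi(z_+)|\le Ce^{2S}.\tag{A·2}$$

The derivative of $\Psi$ in the $g$th coordinate of $z_j$ corresponds to $P(t)=it_g\prod_{l\ne j}(1+it'z_l)$, which vanishes at zero. Taking $b=z_+-z_j$ bounds this derivative by $Ce^{2S}$ as well.

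On the ball $S^{1/2}\le a+1$, the function $\Psi-\Phi(z_+)$ is thus bounded by, and Lipschitz in each $z_j$ with, the constant $Ce^{2(a+1)^2}\le Ce^{4a^2+4}$. The factor $\chi(S^{1/2})$ is 1-Lipschitz and vanishes on the boundary of this ball and outside it. This proves the first assertion.

The function $\Psi$ is affine in each $z_j$, so $E\Psi(z)=\Psi(Ez_1,\dots,Ez_1)$. By (A·2) and $N|Ez_1|^2\le1$, this differs from $\Phi(NEz_1)$ by at most $C$. Also
$$|\Psi_a-\Psi|\le Ce^{2S}I(S>a^2)\le Ce^{3S-a^2}.$$
Since $e^{3u}\le1+20u$ on $[0,1]$, condition (4·3) gives $Ee^{3S}\le\exp(20NE|z_1|^2)\le e^{a^2}$. The second assertion follows. □

### *Populations used for the lower bounds*

We use two groups, relabelled $Y=\pm1$, and give any other groups proportion zero. Let $X$ have the standard normal density $\gamma_M$ on $\mathbb R^M$, and let $E(Y\mid X)=m(X)$, where $Em(X)=0$ and $|m|\le1/2$. The groups then have proportions $1/2$ and densities $\gamma_M(1\pm m)$, whose marginals are below $2\gamma$.

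Allocating to an empty group never helps, so we consider rules $d:\mathbb R^M\to\{-1,1\}$. Such a rule has error $[1-E\{m(X)d(X)\}]/2$, and
$$\Pi(\theta)=\tfrac12-\tfrac12E\big|E\{m(X)\mid\theta'X\}\big|.\tag{A·3}$$
When $m$ depends on one projection only, $\Pi^*=(1-E|m|)/2$ is also the unrestricted Bayes risk. Below, $Z$ is standard normal and $c_0$ is a sufficiently small constant.

**LEMMA A1.** *Let $u$ be smooth, with $u$ and its derivatives bounded. Suppose that $\lambda\ge1$ and $E\{(1+|Z|)^r|u^{(j)}(Z)|\}\le A\lambda^j$ for $0\le j\le r$. For any unit vector $\vartheta$, every marginal of $f(x)=\gamma_M(x)u(\vartheta'x)$ satisfies $\|f^\theta\|_{s,q}\le CA\lambda^s$.*

*Proof.* With $\mathrm{He}_j$ the Hermite polynomials, the $r$th derivative of $f$ along $\theta$ is
$$\gamma_M(x)\sum_{j=0}^r\binom rj(-1)^{r-j}\mathrm{He}_{r-j}(\theta'x)(\theta'\vartheta)^ju^{(j)}(\vartheta'x).$$
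Given $\vartheta'X=t$, the variable $\theta'X$ is normal with absolute mean at most $|t|$ and variance at most one. The conditional mean of $|\mathrm{He}_{r-j}(\theta'X)|$ is therefore at most $C(1+|t|)^r$. Hence the derivative has $L_1$ norm at most $CA\lambda^r$, while $\|f\|_1\le A$. Taking a marginal contracts $L_1$, so $\omega(f^\theta,t)\le CA\min\{1,(\lambda t)^r\}$. The result follows because $0<s<r$. □

We also need a family of bumps. Fix a smooth nonzero function $\beta$, supported in $(0,1)$, with $\int\beta=0$ and $|\beta|\le\gamma(1)$. For an integer $k\ge1$ and $\xi\in[-1,1]^k$, put
$$b_j(t)=\frac{\beta(kt-j+1)}{\gamma(t)},\qquad u_\xi=\varepsilon\sum_{j=1}^k\xi_jb_j,\qquad \bar\xi=\frac1k\sum_{j=1}^k|\xi_j|.$$
The $b_j$ have disjoint supports in $[0,1]$, and
$$|u_\xi|\le\varepsilon,\qquad Eu_\xi(Z)=0,\qquad E|u_\xi(Z)|=\varepsilon\|\beta\|_1\bar\xi,\qquad Eb_j^2(Z)\le1/k.$$
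Lemma A1 applies with $\lambda=k$ and $A=C\varepsilon\bar\xi$. The marginals of $\gamma_M(x)u_\xi(\vartheta'x)$ thus have Besov norm at most
$$C\varepsilon\bar\xi k^s.\tag{A·4}$$

### *The term $\delta$ in Theorems 1(ii) and 3(ii)*

We hide an oscillation in an unknown direction. Such functions are familiar from computational lower bounds; see Song et al. (2021). Put
$$\lambda=32(N/M)^{1/(4s)},\qquad \varepsilon=c_0\delta,\qquad m_\theta(x)=\varepsilon\sin(\lambda\theta'x).$$
We have $\delta\le1$ and
$$\varepsilon\lambda^s=32^sc_0(M/N)^{1/4}\log^{1/2}(eN/M)\le Cc_0.$$
By Lemma A1 and (2·4), these populations lie in $\mathscr P$ for small $c_0$.

Take a maximal $(4/\lambda)$-separated subset of the ball of radius $1/2$ in $\mathbb R^{M-1}$, and lift it to the upper unit hemisphere. Distinct members of the resulting set $\Theta$ satisfy $|\theta\pm\vartheta|\ge4/\lambda$. Comparing volumes gives $|\Theta|\ge(\lambda/8)^{M-1}$. Hence $|\Theta|\ge4$ and $\log|\Theta|\ge cN\delta^2$.

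We claim that the losses of any one decision under two distinct members $\theta,\vartheta$ of $\Theta$ add up to at least $\varepsilon/8$. The Fourier series
$$|\sin t|=\frac2\pi-\frac4\pi\sum_{j\ge1}\frac{\cos2jt}{4j^2-1}\tag{A·5}$$
shows that $E|\sin\lambda Z|\ge0{\cdot}63$. The normal characteristic function gives
$$E(m_\theta+m_\vartheta)^2\le\varepsilon^2\{1+\exp(-\lambda^2|\theta-\vartheta|^2/2)\}\le\varepsilon^2(1+e^{-8}).$$
For an allocation rule, the sum of the two losses is therefore at least
$$\tfrac12(E|m_\theta|+E|m_\vartheta|-E|m_\theta+m_\vartheta|)\ge\tfrac12\varepsilon(1{\cdot}26-1{\cdot}01)=\varepsilon/8.$$

For a direction $\eta$, the triangle inequality shows that one of the two members, say $\theta$, satisfies $|\eta\pm\theta|\ge2/\lambda$ for both signs. One of $|\eta\pm\theta|^2$ is at least 2, so
$$1-(\theta'\eta)^2=\tfrac14|\eta-\theta|^2|\eta+\theta|^2\ge2/\lambda^2.$$
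Hence
$$|E(m_\theta\mid\eta'X)|\le\varepsilon\exp[-\lambda^2\{1-(\theta'\eta)^2\}/2]\le\varepsilon/e.$$
By (A·3), the loss under $\theta$ is at least $\varepsilon(0{\cdot}63-0{\cdot}37)/2\ge\varepsilon/8$. This proves the claim.

A decision therefore has loss below $\varepsilon/16$ for at most one member of $\Theta$. The Kullback–Leibler divergence of the sample law under $m_\theta$ from that under $m=0$ is at most $NEm_\theta^2\le N\varepsilon^2$. By Fano's inequality (Tsybakov, 2009, Ch. 2), the average over $\Theta$ of the probability of a loss of at least $\varepsilon/16$ is at least
$$1-\frac{N\varepsilon^2+\log2}{\log|\Theta|}\ge\frac14$$
for small $c_0$. This gives the lower bound $c\delta$ for both rules and directions.

### *Completion of the proof of Theorem 1(ii)*

The remaining term follows from Assouad's argument (Tsybakov, 2009, Ch. 2). Take $k=\lceil N^{1/(2s+1)}\rceil$, $\varepsilon=c_0k^{-s}$ and $m(x)=u_\xi(x_1)$, with $\xi\in\{-1,1\}^k$. By (A·4), these populations lie in $\mathscr P$.

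The loss of a rule $d$ is $\sum_j\mathcal E_j(\xi_j)$, where
$$\mathcal E_j(\pm1)=\frac\varepsilon2\int\{|b_j(x_1)|\mp b_j(x_1)d(x)\}\gamma_M(x)\,dx\ge0,\qquad \mathcal E_j(1)+\mathcal E_j(-1)=\frac{\varepsilon\|\beta\|_1}k.$$
Two sample laws that differ in one $\xi_j$ have Kullback–Leibler divergence at most $4N\varepsilon^2/k\le4c_0^2$. By Pinsker's inequality, their total variation distance is at most $1/2$ for small $c_0$. Averaging over $\xi$, the expected loss of any rule built from the sample is at least $\varepsilon\|\beta\|_1/4\ge cN^{-s/(2s+1)}$. The larger of this bound and $c\delta$ is at least half their sum.

Finally, take any estimator of $\Pi(\mathscr R,\theta)$ and minimise it over the finitely many Bayes rules of the populations in these two constructions. The resulting rule has loss at most twice the $\sup^\#$ error of the estimator. The lower bound therefore applies to that error too. □

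### *Completion of the proof of Theorem 3(ii)*

We make two coordinate axes compete, using priors with matching moments. This device goes back to Lepski et al. (1999). The idea of keeping the priors concentrated near zero, so as to stay in a Besov ball, is from Han et al. (2020). We give an explicit pair.

**LEMMA A2.** *For every integer $n\ge1$ there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $n$, such that $\mu_i=\int|t|\,d\nu_i(t)$ satisfy $c/n\le\mu_1-\mu_0\le\mu_1\le C/n$.*

*Proof.* Let $J(t)=c_n(\sin nt/\sin t)^4$ be the Jackson kernel, normalised to be a density on $[-\pi/2,\pi/2]$. From
$$(\sin nt/\sin t)^2=\sum_{|j|<n}(n-|j|)e^{2ijt}$$
we obtain $c_n^{-1}=\pi(2n^3+n)/3$ and $J(t)=\sum_{|j|\le2n-2}J_je^{2ijt}$. Here $J_j=J_{-j}\ge0$ and $\sum_jJ_j=J(0)\ge n/\pi$.

Let $\nu_0$ and $\nu_1$ be the images under $t\mapsto\sin t$ of the measures with densities $(1+\cos6nt)J(t)$ and $(1-\cos6nt)J(t)$. We have
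$$J(t)\cos6nt=\sum_jJ_j\cos\{2(3n+j)t\},\qquad n<3n+j<5n.$$
This function is orthogonal to $\sin^lt$ for even $l\le n$, including $l=0$. Odd moments vanish by symmetry. Thus both measures are probabilities and their moments match.

By (A·5),
$$\mu_1-\mu_0=4\sum_j\frac{J_j}{4(3n+j)^2-1}\ge\frac1{25\pi n}.$$
Finally, $\mu_1\le Cn^{-3}\int_0^{\pi/2}\min(n^4t,t^{-3})\,dt\le C/n$. □

The bound $c\delta$ already proved covers bounded values of $N$, so let $N$ be large. Put
$$n=\lceil\log N\rceil,\qquad k=\lceil(Nn)^{1/(2s+1)}\rceil,\qquad \varepsilon=c_0nk^{-s}.$$
Then $\varepsilon\le1/4$ and $N\varepsilon^2/k\le c_0^2n$. Let
$$m(x)=u_\xi(x_1)+u_\zeta(x_2),$$
with all $2k$ coefficients independent. Under prior I, the $\xi_j$ have law $\nu_1$ and the $\zeta_j$ have law $\nu_0$. Under prior II the two laws are interchanged.

We first show that the two mixtures of sample laws are close. Fix all coefficients but one, say $\xi_j$. Let $m_*$ and $E_*$ refer to the population with $\xi_j=0$. Relative to this population, the likelihood ratio of the sample is
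$$\prod_{i=1}^N(1+\xi_jU_i)=\sum_{l=0}^N\xi_j^lU^{(l)},\qquad U_i=\frac{\varepsilon Y_ib_j(X_{i1})}{1+Y_im_*(X_i)},$$
where $U^{(l)}$ is the $l$th elementary symmetric polynomial in the $U_i$. We have $E_*U_i=0$ and $E_*U_i^2\le2\varepsilon^2/k$, so the $U^{(l)}$ are orthogonal.

Integrate $\xi_j$ against $\nu_1-\nu_0$. The terms with $l\le n$ cancel. By the Cauchy–Schwarz inequality, the squared $L_1$ distance between the two resulting mixtures is at most
$$4\sum_{l>n}\binom Nl\Big(\frac{2\varepsilon^2}k\Big)^l\le4\sum_{l>n}(2ec_0^2)^l\le e^{-2n}\le N^{-2}$$
for small $c_0$. The $L_1$ bound is preserved on averaging over the other coefficients. Changing the $2k$ laws one at a time shows that the mixtures under priors I and II are at $L_1$ distance at most $2k/N=o(1)$.

Next consider the event that $\bar\xi$ and $\bar\zeta$ are both within $(\mu_1-\mu_0)/4$ of their means. By Chebyshev's inequality it has probability $1-O(n^2/k)=1-o(1)$ under either prior. On this event $\bar\xi,\bar\zeta\le C/n$, so (A·4) is at most $Cc_0$ and the population lies in $\mathscr P$. Under prior I we also have, on this event,
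$$E|u_\xi(Z)|-E|u_\zeta(Z)|\ge c\varepsilon/n.\tag{A·6}$$

Suppose that $\theta_1^2\le1/2$. Given $\theta'X$, the first coordinate of $X$ is normal with variance between $1/2$ and 1. The ratio of its conditional density to $\gamma$ has derivative bounded on $[0,1]$ by an absolute constant. Since $\int\beta=0$, each bump $b_j$ has conditional mean at most $C/k^2$ in absolute value. The conditional mean of the term $u_\xi$ is therefore at most $C\varepsilon/k$ in absolute value.

Applying (A·3) to $\theta$ and to the first coordinate axis gives
$$\Pi(\theta)\ge\tfrac12\{1-E|u_\zeta(Z)|-C\varepsilon/k\},\qquad \Pi^*\le\tfrac12\{1-E|u_\xi(Z)|\}.$$
As $n/k\to0$, inequality (A·6) shows that such a direction has loss at least $c\varepsilon/n$ under prior I, on the event above. The same holds under prior II for directions with $\theta_2^2\le1/2$.

Every unit vector satisfies at least one of these two conditions. Since the mixtures are close, any direction $\tilde\theta$ chosen from the sample satisfies
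$$\mathrm{pr}_{\rm I}(\tilde\theta_1^2\le\tfrac12)+\mathrm{pr}_{\rm II}(\tilde\theta_2^2\le\tfrac12)\ge1-o(1).$$
Under one of the priors, therefore, with probability at least $1/3$ the population lies in $\mathscr P$ and the loss is at least $c\varepsilon/n$. This quantity is of order $(N\log N)^{-s/(2s+1)}$. Together with the bound $c\delta$, this proves the assertion for directions.

Finally, given an estimated index, truncate it to $[0,1]$ and minimise it over a countable dense set with arbitrarily small tolerance. The resulting direction has loss at most twice the uniform error of the index, plus the tolerance. The assertion for indices follows. □
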